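# Crowdsourcing with Two Labels per Item and No Experts: Identifiability and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Three labels per item identify the Dawid–Skene model. Two labels leave it undetermined up to a rotation, which existing pairwise methods remove by assuming class experts or zeros in the confusion matrices. We show that ordinary variation among annotators can remove it instead. Suppose that $M$ annotators, drawn from an unknown population, each label $n$ items from $K$ classes, and that every item receives two labels. When an annotator's behaviors on different classes are uncorrelated and a variance gap holds, we prove that the minimax squared error per class is $\Theta(\min\{1,(1+K/n)^2/M\})$. An eigenvector algorithm attains this rate, so the number of annotators need not grow with $K$ once $n\ge K$. For independent behaviors, we characterize identifiability at every workload $n$. We also recover the model when annotators have unknown shared skills and arbitrary guessing biases, using only two items per annotator.

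## 1 Introduction

**Background.** Crowdsourced labels are commonly integrated through the Dawid–Skene model [8], which describes each annotator by a confusion matrix. Tensor methods learn this model from items that carry three labels [19, 24]. Such items are scarce when each annotator sees only a small part of the data.

Ibrahim, Fu, Kargas and Huang [12] showed that pairs of labels can suffice. Their efficient algorithm needs a nearly perfect specialist for every class. Their more general theorem needs the *sufficiently scattered condition* (SSC), which forces many confusion probabilities to be zero. They also asked whether a larger crowd helps. It does in their random model, because a large crowd eventually contains nearly extreme members. However, their bounds on the crowd size are exponential in $K$.

**Contributions.** We show that a crowd helps even if it never contains an extreme member. Two answers by one annotator on *different* items are correlated, since both reflect that annotator's abilities. This correlation can replace the third label.

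1. **Optimal rate.** We determine the minimax error for the prior and the mean confusion matrix, jointly in $K$, $M$ and $n$ (Theorems 1 and 2). On well-spread dispatches, the same algorithm estimates individual confusion matrices at the rate obtained by counting against the true labels.
2. **Identifiability criterion.** For confusion matrices with independent columns, we find the only obstruction to identifiability at workload $n$ (Theorem 3). When it is absent, polynomially many annotators and polynomial time suffice for fixed $n$ (Theorem 4).
3. **Correlated abilities.** Recovery remains possible with up to $(K-1)/3$ unknown shared traits and arbitrary guessing biases (Theorem 5). Under a condition on the support of the population, identifiability holds with arbitrary dependence (Proposition 1).

No parametric form is assumed for the population. Some structural assumption is unavoidable, as Section 2 explains. The paper is theoretical and reports no experiments.

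## 2 Background

**The Dawid–Skene Model.** Items have independent true labels with a strictly positive prior $d\in\mathbb R^K$. On an item of class $k$, annotator $m$ answers $a$ with probability $A_m(a,k)$. Answers are independent given the true labels and the confusion matrices. Put
$$s_k=\sqrt{Kd_k},\qquad S=\mathrm{Diag}(s),\qquad U_m=A_mS .$$
Conversely, nonnegative matrices $U_m$ with common positive column sums $s$, where $\|s\|^2=K$, define a model. The co-occurrence matrix of annotators $m\ne\ell$ is
$$R_{m,\ell}=A_m\,\mathrm{Diag}(d)\,A_\ell^\top=U_mU_\ell^\top/K. \tag{1}$$

Replacing every $U_m$ by $U_mO$, with $O$ orthogonal, preserves (1). It therefore preserves the law of any dataset with two labels per item. If all entries are bounded away from zero, every $O$ near the identity gives another valid model, however large the crowd is.

**Prior Art.** The methods of [12] resolve this ambiguity through nonnegativity. Ibrahim and Fu [13] reduced two scattering assumptions to one and gave a locally convergent algorithm. Noise robustness of volume minimization is known under a strengthened SSC [4].

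Without further assumptions, three labels are necessary [16]. Fewer can suffice in the one-coin model [18], with item features [14], or with observed item groups whose priors differ [9, 11]. We use no features or groups. Drawing annotators from a population is standard in Bayesian crowdsourcing. Examples include independent Dirichlet columns [15, 17], communities [20] and spamming [10].

Our use of joint diagonalization comes from blind source separation [5, 6]. The criterion in Theorem 3 is a finite-order relative of the identification conditions for independent vector analysis [3]. Here the vectors to be separated are not observed, and each annotator may give only two answers. We also use Young's converse of the orthogonal Holant theorem [22] and a rigidity principle of Allendoerfer and Chern [2, 7]. Proposition 1 adapts the independent-support idea of [1, 21].

## 3 Proposed Approach

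**Problem Formulation.** Let $A_1,\dots,A_M$ be independent copies of a random confusion matrix $A$, independent of the true labels. A *model* now consists of $d$ and the law of $A$. Write $U=AS$, $\bar A=\mathbb EA$ and $\bar U=\bar AS$.

A *pairwise dispatch* is a fixed loopless multigraph whose vertices are annotators and whose edges are items. Its *workload* is its maximum degree. A *regular dispatch* places $h\ge1$ items on each edge of a simple $g$-regular graph with $g\ge2$, so its workload is $n=gh$. A cycle with $n=2$ is allowed.

Suppose that $\bar A$ is invertible, and define
$$B=(K\,\mathbb ER_{m,\ell})^{1/2}=(\bar U\bar U^\top)^{1/2},\qquad Q=[q_1,\dots,q_K]=B^{-1}\bar U .$$
The matrix $B$ can be estimated directly. The orthogonal matrix $Q$ is the missing rotation.

A *wedge* is an ordered triple $(\ell,m,\ell')$ in which $\ell$ and $\ell'$ are distinct neighbors of $m$. For $x,y\in\mathbb R^K$, let
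$$T(x,y)=K^2\,\mathbb E\big[R_{m,\ell}^\top xy^\top R_{m,\ell'}\big]=\bar U\,\mathbb E[U^\top xy^\top U]\,\bar U^\top .$$
Two items with two labels each give an unbiased estimate of this moment. Centering and whitening yield
$$C(x,y):=B^{-1}\big(T(x,y)-B^2xy^\top B^2\big)B^{-1}=Q\,\mathrm{Cov}(U^\top x,U^\top y)\,Q^\top. \tag{2}$$
If the columns of $A$ are uncorrelated, the middle factor is diagonal. The columns of $Q$ are then eigenvectors of observable matrices.

**An Algebraic Algorithm.** Fix $\beta\ge1$ and $\Delta>0$, and assume the following for all $k\ne k'$.

* **(A1)** The numbers $Kd_k$ and the singular values of $\bar A$ lie in $[\beta^{-1},\beta]$. Also $\mathbb E\,(K(Ad)_k)^4\le\beta^4$.
* **(A2)** The entries within each row of $A$ are pairwise uncorrelated, and $\mathrm{Var}\,U(k,k)\ge \mathrm{Var}\,U(k,k')+\Delta$.

Condition (A1) says that classes and answers are roughly balanced and that the average annotator is informative. The gap in (A2) says that accuracy on a class varies more across the crowd than any single false-alarm rate for that class. It requires $K\ge3$. Binary tasks are covered in Section 4.

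For example, let $d$ be uniform and let column $k$ of $A$ be $0.8a_k+0.2\cdot\mathbf 1/K$. Take the $a_k$ to be independent Dirichlet vectors with a common, fixed total concentration. Let their mean matrix be doubly stochastic, with diagonal $0.7$ and other entries at most $0.15$. Then (A1) and (A2) hold with constants independent of $K$. No crowd from this population satisfies separability or the SSC.

Below, $\widehat R_{m,\ell}$ is the empirical co-occurrence matrix, and $\widehat R_m$ is its average over the neighbors $\ell$ of $m$.

> **Algorithm 1: MultiPCA**
>
> 1. Let $\widehat R=M^{-1}\sum_m\widehat R_m$. Let $\widehat T_k$ be the average of $K^2\widehat R_{m,\ell}^\top e_ke_k^\top\widehat R_{m,\ell'}$ over all wedges.
> 2. Clip the eigenvalues of $K\widehat R$ to $[\beta^{-3},\beta^3]$ and take the square root $\widehat B$. Put $\widehat p_k=\min\{\beta,K(\widehat R\mathbf 1)_k\}$.
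> 3. For each $k$, form
> $$\widehat C_k=\widehat B^{-1}(\widehat T_k-\widehat B^2e_ke_k^\top\widehat B^2)\widehat B^{-1},\qquad \widehat y_k=\widehat B^{-1}(\widehat T_k\mathbf 1-\widehat p_k\widehat B^2e_k).$$
> 4. Take the largest eigenvalue $\widehat\lambda_k$ of $\widehat C_k$ and a unit eigenvector $\widetilde q_k$ for it, with $\widetilde q_k^\top\widehat y_k\ge0$. Let $\widehat s_k$ be $\widetilde q_k^\top\widehat y_k/\max\{\widehat\lambda_k,\Delta\}$, clipped to $[\beta^{-1/2},\beta^{1/2}]$.
> 5. Let $\widehat Q$ be an orthogonal matrix nearest to $[\widetilde q_1,\dots,\widetilde q_K]$ in Frobenius norm, and let $\widehat S=\mathrm{Diag}(\widehat s)$. Compute
> $$\widehat d_k=\widehat s_k^2/K,\qquad \widehat A=\widehat B\widehat Q\widehat S^{-1},\qquad \widehat A_m=K\widehat R_m\widehat B^{-1}\widehat Q\widehat S^{-1}.$$
> 6. Project $\widehat d$ and all columns of $\widehat A$ and $\widehat A_m$ onto the probability simplex.

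Apart from counting and matrix products, the algorithm uses $K+2$ spectral decompositions of size $K$. Define the error per class and the rate
$$\mathrm{Err}=\frac1K\Big(\|\widehat A-\bar A\|_F^2+\|K\widehat d-Kd\|^2\Big),\qquad \rho=\frac1M\Big(1+\frac Kn\Big)^2 .$$

**Theorem 1.** *Assume (A1) and (A2). On every regular dispatch, MultiPCA satisfies*
$$\mathbb E\,\mathrm{Err}\le c_1\min\{1,\rho\},\qquad \frac1{MK}\sum_{m}\mathbb E\|\widehat A_m-A_m\|_F^2\le c_1\Big(\frac Kn+\frac1g\Big),$$
*where $c_1$ depends only on $\beta$ and $\Delta$.*

The proof is in the supplementary materials (Sec. A). When $n\ge K$, a crowd of $O(\varepsilon^{-2})$ annotators gives $\mathbb E\,\mathrm{Err}\le\varepsilon^2$, whatever the number of classes. If no pair shares more than $K$ items, then $1/g\le K/n$, and the second bound is $O(K/n)$. This is the order of error of frequency counts made with the true labels in hand.

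The next result shows that no other dispatch or estimator improves the first bound.

**Theorem 2.** *There are absolute constants $\beta,\Delta,c_2>0$ with the following property. Let $K\ge3$, and fix any pairwise dispatch with $M$ annotators and workload at most $n$. For every estimator, some model with independent columns satisfies (A1), (A2) and*
$$\mathbb E\,\mathrm{Err}\ge c_2\min\{1,\rho\}.$$

The proof is in Sec. B. The two theorems determine, up to constants, how much additional annotators help. More items per annotator also help, quadratically, until $n$ reaches the order of $K$.

## 4 Identifiability-enhanced Algorithms

**Independent Columns.** We now drop (A1) and the variance gap, and allow any $K\ge2$. The average annotator may even answer at random. Let $\kappa_{j,k}$ be the order-$j$ cumulant tensor of column $k$ of $U$. For $n\ge2$, put
$$\delta_{kk'}^2=\|\kappa_{2,k}-\kappa_{2,k'}\|_F^2+\sum_{j=3}^n\big(\|\kappa_{j,k}\|_F^2+\|\kappa_{j,k'}\|_F^2\big). \tag{3}$$

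**Definition 1.** Distinct classes $k,k'$ are *$n$-twins* if $\delta_{kk'}=0$.

**Definition 2.** Two models are *$n$-equivalent* if they give the same response law on every pairwise dispatch of workload at most $n$. A model with independent columns is *$n$-identifiable* if all $n$-equivalent models with independent columns have the same $d$ and the same moments of $A$ through order $n$, up to a permutation of the classes.

**Theorem 3.** *A model with independent columns and no $n$-twins is $n$-identifiable. If the entries of $A$ are bounded away from zero, the absence of $n$-twins is also necessary.*

**Corollary 1.** *Assume independent columns.*

1. *If the columns are Dirichlet, with any positive parameters, the model is $3$-identifiable for $K\ge3$ and $4$-identifiable for $K=2$.*
2. *If all but at most one column of $A$ contain an entry of variance at least $\tau>0$, the model is $n$-identifiable for $n\ge 3+1/\tau$.*

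Both statements are proved in Sec. C. Thus identifiability can fail at every workload only if, on two of the classes, all annotators behave identically.

To obtain an algorithm, we borrow the designated annotators of [13]. They need not be accurate, and their confusion matrices are unknown.

**Theorem 4.** *Fix $n\ge2$. Assume independent columns and $\min_{k\ne k'}\delta_{kk'}\ge\delta>0$. Let annotators $1,2,3$ have fixed matrices with $\sigma_{\min}(U_i)\ge\sigma>0$, and let each pair of them co-label $M$ items. Let $M$ further annotators from the population each co-label $n$ new items with annotator $1$.*

*If $M\ge\mathrm{poly}(K,1/\sigma,1/\delta,1/\varepsilon,1/\eta)$, a polynomial-time algorithm recovers $d$, $\bar A$ and $A_1$ within $\varepsilon$, up to a common permutation, with probability at least $1-\eta$.*

Any other confusion matrix then follows from $R_{m,1}$ through (1). Sec. D proves the theorem and applies it to columns drawn uniformly from the simplex. This is the column-wise counterpart of the uniform model in [12], and polynomially many annotators suffice for it.

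**Correlated Columns.** A careless annotator tends to be poor on all classes at once. To allow for this, consider
$$A=\bar A+\sum_{i=1}^Lz_iF_i+b\mathbf 1^\top+E. \tag{4}$$
All random terms are centered.

* The *traits* $z\in\mathbb R^L$ have identity covariance. Their effects $F_i$ are unknown fixed matrices.
* The *guessing bias* $b\in\mathbb R^K$ may depend arbitrarily on the other terms.
* The columns of $E$ are uncorrelated with one another and with $z$. Their covariances are $\Sigma_1,\dots,\Sigma_K$.

**Theorem 5.** *Let $K\ge4$. Suppose that (4) holds, $\bar A$ is invertible and $\mathrm{tr}\,\bar A>2$. Assume that*

1. *$\Sigma_1,\dots,\Sigma_K$ are linearly independent;*
2. *for some $x_1,x_2,x_3\in\mathbb R^K$, the $3L$ vectors $F_i^\top x_j$ together with $\mathbf 1$ are linearly independent.*

*Then $B$ and $T$ determine $d$ and $\bar A$ up to a common permutation. A randomized algorithm computes them with polynomially many linear-algebra operations. For a fixed model with known $L$, its error on the empirical moments of regular dispatches is $O_P(M^{-1/2})$, even when $n=2$.*

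The proof is in Sec. E. It uses the fact that $E$ contributes only symmetric matrices to (2). The antisymmetric part of (2) therefore reveals the traits, which can be subtracted.

The trace condition asks for average accuracy above $2/K$. Condition 2 holds for generic effects when $3L\le K-1$. A population of $L+1$ communities, with independent columns inside each, has the form (4). So does the spamming model
$$A=tA^\circ+(1-t)\,u\mathbf 1^\top. \tag{5}$$
Here $A^\circ$ has independent columns. The attention $t\in[0,1]$ and the guessing distribution $u$ have any joint law, independent of $A^\circ$. Sec. E checks the hypotheses for a Dirichlet choice of $A^\circ$.

With unrestricted workload, no covariance assumption is needed.

**Proposition 1.** *Consider models in which the support of $A$ is a finite union of column-wise products $\mathcal S_1\times\dots\times\mathcal S_K$. Assume that each factor is compact, convex and not a single point. Two such models that are $n$-equivalent for every $n$ coincide up to a permutation of the classes.*

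The proof is in Sec. F. The support may lie far from the boundary of the simplex.

## 5 Conclusion

Variation among annotators can take the place of both the third label and the class experts. We have found the minimax rate under a variance gap, characterized identifiability for independent columns, and given an algorithm that removes shared traits and guessing biases. The optimal dependence on $K$ in the presence of shared traits remains open.

## References

[1] K. Ahuja, D. Mahajan, Y. Wang, Y. Bengio. Interventional causal representation learning. *ICML*, 2023.

[2] C. B. Allendoerfer. Rigidity for spaces of class greater than one. *Amer. J. Math.*, 1939.

[3] M. Anderson, G.-S. Fu, R. Phlypo, T. Adalı. Independent vector analysis: identification conditions and performance bounds. *IEEE Trans. Signal Process.*, 2014.

[4] G. Barbarino, N. Gillis, S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

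[5] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.*, 1997.

[6] J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 1993.

[7] S.-S. Chern. On a theorem of algebra and its geometrical application. *J. Indian Math. Soc.*, 1944.

[8] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[9] K. Hanada, F. Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.

[10] D. Hovy, T. Berg-Kirkpatrick, A. Vaswani, E. Hovy. Learning whom to trust with MACE. *NAACL*, 2013.

[11] S. L. Hui, S. D. Walter. Estimating the error rates of diagnostic tests. *Biometrics*, 1980.

[12] S. Ibrahim, X. Fu, N. Kargas, K. Huang. Crowdsourcing via pairwise co-occurrences: identifiability and algorithms. *NeurIPS*, 2019. arXiv:1909.12325.

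[13] S. Ibrahim, X. Fu. Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization. *ICML*, 2021.

[14] S. Ibrahim, T. Nguyen, X. Fu. Deep learning from crowdsourced labels: coupled cross-entropy minimization, identifiability, and regularization. *ICLR*, 2023.

[15] H.-C. Kim, Z. Ghahramani. Bayesian classifier combination. *AISTATS*, 2012.

[16] Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. *ICML*, 2023.

[17] C. Liu, Y.-M. Wang. TrueLabel + Confusions: a spectrum of probabilistic models in analyzing multiple ratings. *ICML*, 2012.

[18] Y. Ma, A. Olshevsky, C. Szepesvári, V. Saligrama. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *ICML*, 2018.

[19] P. A. Traganitis, A. Pagès-Zamora, G. B. Giannakis. Blind multiclass ensemble classification. *IEEE Trans. Signal Process.*, 2018.

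[20] M. Venanzi, J. Guiver, G. Kazai, P. Kohli, M. Shokouhi. Community-based Bayesian aggregation models for crowdsourcing. *WWW*, 2014.

[21] Y. Wang, M. I. Jordan. Desiderata for representation learning: a causal perspective. arXiv:2109.03795.

[22] B. Young. The converse of the real orthogonal Holant theorem. arXiv:2409.06911, version of 2026.

[23] Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

[24] Y. Zhang, X. Chen, D. Zhou, M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *NeurIPS*, 2014.

---

# Supplementary Materials

## A Proof of Theorem 1

In this section, $\lesssim$ hides factors that depend only on $\beta$ and $\Delta$. Write $T_k=T(e_k,e_k)$ and $C_k=C(e_k,e_k)$.

### A.1 Accuracy of the Moments

Define the Euclidean norm $\|X\|_+^2=\|X\|_F^2+\|X\mathbf 1\|^2$. For $X\ge0$, the norm $\|X\|_+$ is at most $\sqrt2$ times the sum of the entries. Put
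$$\mathcal E^2=\|K\widehat R-B^2\|_+^2+\sum_k\|\widehat T_k-T_k\|_+^2 .$$

**Lemma 1.** $\mathbb E\,\mathcal E^2\lesssim K\rho$.

*Proof.* The estimators are unbiased. We split their variance by conditioning on $A_1,\dots,A_M$. Let $\pi_{mk}=K(A_md)_k$, which is the sum of row $k$ of $KR_{m,\ell}$. By (A1), $\mathbb E\pi_{mk}^j\le\beta^j$ for $j\le4$.

*Variance of the conditional mean.* The conditional mean of $(\widehat T_k)_k$ is an average over wedges. A wedge centered at $m$ contributes a term of squared norm at most $2\sum_k\pi_{mk}^4$. Each annotator belongs to a fraction $3/M$ of the wedges. Hence each term is independent of all but a fraction at most $9/M$ of the terms. By Cauchy–Schwarz, the variance is at most $18\beta^4K/M$. The same argument for edges bounds the variance for $K\widehat R$ by $8\beta^2K/M$.

*Conditional variance.* The $N=Mn/2$ items are conditionally independent. Each contributes a nonnegative matrix of total mass $K/N$ to $K\widehat R$. The conditional variance of $K\widehat R$ is thus at most $2K^2/N\lesssim K\rho$.

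Now fix $k$. If $m$ answers $k$ on item $i$, let $z_{mi}$ be the unit vector that encodes the other answer on that item. Otherwise let $z_{mi}=0$. With $n'=n-h\ge n/2$,
$$\widehat T_k=\frac{K^2}{Mnn'}\sum_m\sum_{(i,i')}z_{mi}z_{mi'}^\top ,$$
where $(i,i')$ runs over ordered pairs of items that $m$ shares with different partners.

Let $w_{mi}$ be the sum of the $n'$ vectors $z_{mi'}$ paired with $z_{mi}$. Conditionally, it is independent of $z_{mi}$, and $\|w_{mi}\|_1$ is $\mathrm{Binomial}(n',\pi_{mk}/K)$. The terms involving item $i$ are $z_{mi}w_{mi}^\top+w_{mi}z_{mi}^\top$, for its two annotators $m$. The Efron–Stein inequality bounds the conditional variance by the sum, over items, of the second moments of their contributions. This is at most a constant times
$$\Big(\frac{K^2}{Mnn'}\Big)^2\sum_m n\,\frac{\pi_{mk}}K\Big(\frac{n'^2\pi_{mk}^2}{K^2}+\frac{n'\pi_{mk}}K\Big).$$
Taking expectations and summing over $k$ gives a bound of order
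$$\frac{K^2}{Mn}+\frac{K^3}{Mn^2}\le K\rho. \qquad\blacksquare$$

### A.2 The Prior and the Mean Confusion Matrix

Let $V_k=\mathrm{Cov}(U^\top e_k)$, so that $C_k=QV_kQ^\top$. By (A2), $V_k$ is diagonal, and $q_k$ is the leading eigenvector of $C_k$. Its eigenvalue $\lambda_k$ is separated from the others by at least $\Delta$.

Since the entries of $A$ lie in $[0,1]$, we have $0\le V_k(k',k')\le\beta\bar A(k,k')$. Put $y_k=QV_ks$. The matrix $[V_1s,\dots,V_Ks]$ is nonnegative and entrywise at most $\beta^{3/2}\bar A^\top$. Therefore
$$\sum_kV_k\preceq\beta I,\qquad \sum_kC_k^2\preceq\beta^2I,\qquad \big\|[y_1,\dots,y_K]\big\|_{\rm op}\le\beta^{5/2}. \tag{6}$$

Let $p_k=(B^2\mathbf 1)_k=K(\bar Ad)_k\le\beta$. From $s=\bar U^\top\mathbf 1$ we get $B\mathbf 1=Qs$. Equation (2) then gives
$$y_k=B^{-1}(T_k\mathbf 1-p_kB^2e_k),\qquad q_k^\top y_k=\lambda_ks_k\ge\Delta\beta^{-1/2}. \tag{7}$$

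A Lipschitz scalar function, applied to symmetric matrices, is Lipschitz in Frobenius norm with the same constant. The eigenvalues of $B^2$ lie in the clipping interval. Hence $\|\widehat B^j-B^j\|_F\lesssim\mathcal E$ for $j=-1,1,2$, and all these matrices have operator norm $\lesssim1$. Also $\|\widehat p-p\|\le\mathcal E$.

Put $Z=\widehat B^{-1}B$, so that $\|Z-I\|_F\lesssim\mathcal E$. Comparing the bracketed expressions in Step 3 with those in (2) and (7) gives
$$\sum_k\|\widehat C_k-ZC_kZ^\top\|_F^2+\sum_k\|\widehat y_k-Zy_k\|^2\lesssim\mathcal E^2 .$$
By (6),
$$\sum_k\|(Z-I)C_k\|_F^2+\sum_k\|(Z-I)y_k\|^2\lesssim\|Z-I\|_F^2 .$$
Thus the numbers $\epsilon_k=\|\widehat C_k-C_k\|_F+\|\widehat y_k-y_k\|$ satisfy $\sum_k\epsilon_k^2\lesssim\mathcal E^2$.

Weyl's inequality and the Davis–Kahan bound [23] give
$$|\widehat\lambda_k-\lambda_k|\le\epsilon_k,\qquad \min_\pm\|\widetilde q_k\pm q_k\|\le2^{3/2}\epsilon_k/\Delta .$$
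If $\epsilon_k$ is below a small constant, (7) shows that Step 4 chooses the correct sign and that
$$\|\widetilde q_k-q_k\|+|\widehat s_k-s_k|\lesssim\epsilon_k .$$
For larger $\epsilon_k$, this bound holds because its left side is bounded.

Passing to the nearest orthogonal matrix at most doubles the Frobenius error. Hence $\|\widehat Q-Q\|_F+\|\widehat s-s\|\lesssim\mathcal E$. We have $\bar A=BQS^{-1}$, and projection onto the simplex cannot increase the error. It follows that $\mathrm{Err}\lesssim\mathcal E^2/K$. Clipping and projection also give $\mathrm{Err}\lesssim1$. Lemma 1 proves the first claim.

### A.3 Individual Confusion Matrices

Let $\Psi=B^{-1}QS^{-1}$ and $\widehat\Psi=\widehat B^{-1}\widehat Q\widehat S^{-1}$. Put $W=S\bar U^\top(\widehat\Psi-\Psi)$. Then $\|W\|_F\lesssim\mathcal E$ and $\|W\|_{\rm op}\lesssim1$. Before projection,
$$\widehat A_m-A_m=(K\widehat R_m-U_m\bar U^\top)\widehat\Psi+A_mW .$$
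Separating the sampling of items from that of the $g$ partners gives
$$\mathbb E\|K\widehat R_m-U_m\bar U^\top\|_F^2\le K^2/n+\beta^2K/g .$$

For the second term, put $\Gamma=M^{-1}\sum_mA_m^\top A_m$. By (6), the matrix
$$\mathbb E\Gamma=\bar A^\top\bar A+S^{-1}\Big(\sum_kV_k\Big)S^{-1}$$
has bounded operator norm. The entries of $A^\top A$ lie in $[0,1]$ and sum to $\|A\mathbf 1\|^2$. So (A1) gives $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\lesssim K/M$. Consequently,
$$\frac1M\sum_m\|A_mW\|_F^2=\mathrm{tr}(\Gamma WW^\top)\lesssim\mathcal E^2+\|\Gamma-\mathbb E\Gamma\|_F\,\mathcal E$$
has expectation $\lesssim K\rho$.

The error per class is therefore $\lesssim K/n+1/g+\rho$. If $n\ge K$, then $\rho\le4/M\le4/g$. If $n<K$, the claim holds because the error per class is at most $2$. $\blacksquare$

## B Proof of Theorem 2

**Construction.** Split the classes into $\lfloor K/3\rfloor$ blocks of sizes $3$, $4$ or $5$. For $k$ in a block $J$, put
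$$\mu_k=\tfrac12e_k+\tfrac1{2|J|}\mathbf 1_J,\qquad f_k=e_k-\tfrac1{|J|}\mathbf 1_J .$$
Let $(f_{ki})_i$ be an orthonormal basis of the zero-sum vectors that are supported on $J$ and orthogonal to $f_k$. Define
$$\zeta_k=\xi_{k0}f_k+\alpha\sum_i\xi_{ki}f_{ki}.$$
The $\xi$'s are independent, with a symmetric density $\varphi^2$, where $\varphi$ is smooth and supported in $[-1/100,1/100]$.

As $\alpha\to0$, the variance of $\zeta_k(k)$ tends to $(1-1/|J|)^2\,\mathrm{Var}\,\xi$. The variances of its other coordinates in $J$ tend to $|J|^{-2}\,\mathrm{Var}\,\xi$. Fix a small absolute $\alpha>0$ that preserves a gap between these values.

Let $\mu$ and $\zeta$ be the matrices with columns $\mu_k$ and $\zeta_k$. For $\theta\in\{0,t\}^{\lfloor K/3\rfloor}$, let $O_\theta$ rotate the first two coordinates of each block $J$ by $\theta_J$. Set
$$U^\theta=\mu O_\theta+\zeta .$$
Its column sums $s=O_\theta^\top\mathbf 1$ are deterministic and satisfy $\|s\|^2=K$. Within blocks, the entries of $\mu$ are at least $1/10$. So for $t$ below an absolute constant, $U^\theta$ defines a valid model with independent columns. It satisfies (A1) and (A2) with absolute constants.

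For the first class of block $J$, we have $|Kd_k-1|=\sin2\theta_J$. Changing $\theta_J$ thus changes $Kd_k$ by at least $t$.

**Neighboring models are hard to distinguish.** Let $\theta$ and $\theta'$ differ only in block $J$, and put $O=O_{\theta'}^\top O_\theta$. By (1), the model $U^{\theta'}$ has the same response law as
$$U^{\theta'}O=\mu O_\theta+\zeta O .$$
This is a valid model with the same prior and the same mean confusion matrix as $U^\theta$. We compare it with $U^\theta$ after revealing all true labels, which cannot decrease the Hellinger distance.

Given the true labels, the answers of different annotators are independent. So are the answers of one annotator on different blocks. Only the answers on block $J$ can differ in law between the two models. There are two cases.

* An annotator with at most one item from $J$ has the same response law in both models, because the means agree.
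* For any other annotator, data processing bounds the squared Hellinger distance by that between the block-$J$ parts of $\zeta$ and $\zeta O$. This is $O(t^2)$, because the square root of the density is smooth and compactly supported in a space of bounded dimension.

Block $J$ has prior mass at most $5/K$. So the second case has probability at most $\min\{1,25n^2/K^2\}$. Squared Hellinger distance is subadditive over independent factors, and it averages over the common law of the true labels. Its total is therefore
$$O\big(Mt^2\min\{1,n^2/K^2\}\big)=O(t^2/\rho).$$

Choose $t^2=c\min\{1,\rho\}$ with $c$ small. Neighboring response laws are then within $1/2$ in total variation. By Assouad's lemma, each block contributes $\Omega(t^2)$ to $\mathbb E\|K\widehat d-Kd\|^2$, on average over $\theta$. Summing over blocks and dividing by $K$ proves the theorem. $\blacksquare$

## C Proof of Theorem 3 and Corollary 1

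We use the following result [22, Theorem 2.11]. Take two corresponding families of real tensors, all of whose indices range over $\{1,\dots,K\}$. Their contractions agree on every multigraph, with loops allowed, if and only if one orthogonal matrix, applied in every index, carries the first family to the second.

**Lemma 2.** *Models $U$ and $U'$ are $n$-equivalent if and only if $U'$ and $UQ^\top$ have the same moments through order $n$ for some orthogonal $Q$.*

*Proof.* For an answer string $a=(a_1,\dots,a_j)$ with $1\le j\le n$, define the tensor
$$\Phi_a(k_1,\dots,k_j)=\mathbb E\prod_iU(a_i,k_i).$$
On a dispatch with $N$ items, place at each annotator the tensor of that annotator's answers. Contract along the edges. The result is $K^N$ times the probability of those answers. This proves the "if" direction.

For the converse, the two families have equal contractions on all loopless multigraphs. It remains to handle loops. Flatten each $\Phi_a$ along its first index, and put $H=\sum_a\Phi_a\Phi_a^\top$. The family is closed under permutations of indices. Hence the orthogonal projector onto the range of $H$ fixes every $\Phi_a$ in every index. Define $H'$ in the same way for $U'$.

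Choose a polynomial $\phi$ with $\phi(0)=0$ that equals $1$ at all nonzero eigenvalues of $H$ and $H'$. Then $\phi(H)$ and $\phi(H')$ are the two projectors, so inserting them into every loop changes no contraction. Each factor $H$ is a sum of pieces made of two vertices joined by parallel edges. Expanding therefore writes the contraction as a linear combination of loopless contractions, with the same coefficients for both models. The cited result now applies. $\blacksquare$

**Sufficiency.** Let $Q=[q_1,\dots,q_K]$ be orthogonal. By independence, the joint cumulant of the entries $(a_1,i_1),\dots,(a_j,i_j)$ of $UQ^\top$ is
$$\sum_k\kappa_{j,k}(a)\,q_k(i_1)\cdots q_k(i_j).$$
Fix $\omega=(j,a,i_3,\dots,i_j)$ with $2\le j\le n$, and let $i_1,i_2$ vary. This gives the matrix
$$Y_\omega=\sum_k\lambda_k(\omega)\,q_kq_k^\top,\qquad \lambda_k(\omega)=\kappa_{j,k}(a)\,q_k(i_3)\cdots q_k(i_j).$$
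Orthonormality of the $q_k$ and (3) give
$$\sum_\omega\big(\lambda_k(\omega)-\lambda_{k'}(\omega)\big)^2=\delta_{kk'}^2\qquad(k\ne k'). \tag{8}$$
If there are no twins, the only common unit eigenvectors of the $Y_\omega$ are thus $\pm q_k$.

Now let $U'$ be an $n$-equivalent model with independent columns, and take $Q$ from Lemma 2. The matrices $Y_\omega$ can be computed from $U'$, so they are diagonal. Hence $Q$ is a signed permutation. The first moments give $s'=Qs$, and both vectors are positive, so $Q$ is a permutation.

**Necessity.** Let $k,k'$ be twins, and let $O$ rotate these two coordinates by a small angle. Through order $n$, the two centered columns have the cumulants of two independent Gaussian vectors with equal covariance. So $U-\bar U$ and $(U-\bar U)O$ have the same moments through order $n$. Define
$$U'=\bar UO+(U-\bar U).$$
This matrix has independent columns and is nonnegative for small angles. Its moments through order $n$ agree with those of $UO$, so it is $n$-equivalent to $U$. Its column sums $O^\top s$ give a continuum of different priors. $\blacksquare$

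**Proof of Corollary 1.** For $K\ge3$, every Dirichlet column has a coordinate with mean below $1/2$. That coordinate is a Beta variable with nonzero third cumulant. For $K=2$, a Beta variable is either skewed or has negative fourth cumulant. This proves the first claim.

For the second, let $\xi$ be a centered entry of $A$ with variance at least $\tau$. Suppose that its cumulants of orders $3,\dots,n$ vanish, and put $j=\lfloor n/2\rfloor$. Its moments through order $2j$ are then Gaussian. Since $|\xi|\le1$,
$$\mathbb E\xi^{2j-2}\ge\mathbb E\xi^{2j}\ge(2j-1)\tau\,\mathbb E\xi^{2j-2}.$$
This contradicts $2j-1\ge n-2>1/\tau$. Every pair of classes contains a column with such an entry, so there are no twins. $\blacksquare$

## D Proof of Theorem 4

The designated annotators determine
$$B_1^2:=U_1U_1^\top=K\,R_{1,2}R_{3,2}^{-1}R_{3,1}.$$
Take $B_1$ positive definite and put $Q=B_1^{-1}U_1$, which is orthogonal.

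Suppose that annotators $m$ and $1$ answer $a$ and $a'$ on an item. The matrix $Ke_ae_{a'}^\top B_1^{-1}$ has conditional mean $U_mQ^\top$ given $A_m$. Different items are conditionally independent. Hence tensor products over distinct items have the moments of $UQ^\top$ as their expectations. These moments give the matrices $Y_\omega$ of Sec. C.

We use four empirical distributions: the three co-occurrence matrices and the joint law of the $2n$ answers on a further annotator's items. Each is based on $M$ independent observations. By Chebyshev's inequality, their total Euclidean error is $O((M\eta)^{-1/2})$ with probability at least $1-\eta/3$.

The singular values of $U_1,U_2,U_3$ lie in $[\sigma,\sqrt K]$. The formulas above involve only polynomials of bounded degree, inverses and a square root, which we take after symmetrizing. They are therefore Lipschitz with constant $\mathrm{poly}(K,1/\sigma)$ on a ball of inverse-polynomial radius. For $M$ as in the theorem, we obtain $B_1$, $\bar UQ^\top$ and the family $(Y_\omega)$ with total Frobenius error
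$$\nu\le\mathrm{poly}(K,1/\sigma)\,(M\eta)^{-1/2}.$$

Draw independent standard Gaussians $\gamma_\omega$, and diagonalize the symmetrized estimate of $\sum_\omega\gamma_\omega Y_\omega$. By (8), the differences between the exact eigenvalues are $N(0,\delta_{kk'}^2)$. With probability at least $1-\eta/3$, all gaps exceed $\eta\delta/(3K^2)$. With probability at least $1-\eta/3$, the perturbation has Frobenius norm at most $\nu\sqrt{3/\eta}$. The Davis–Kahan bound then gives every $q_k$, up to sign and order, within $O(K^2\nu\,\delta^{-1}\eta^{-3/2})$.

The signs are fixed by $s_k=\mathbf 1^\top B_1q_k\ge\|U_1e_k\|\ge\sigma$. Finally, we compute
$$d_k=s_k^2/K,\qquad A_1=B_1QS^{-1},\qquad \bar A=(\bar UQ^\top)QS^{-1}.$$
These steps multiply the error by at most $\mathrm{poly}(K,1/\sigma)$. $\blacksquare$

**Uniformly random annotators.** Let $K\ge3$, let $d$ be uniform, and let all annotators have independent uniform columns. Each entry has third cumulant
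$$\frac{2(K-1)(K-2)}{K^3(K+1)(K+2)},$$
so $\delta=\Omega(K^{-3})$ for $n=3$.

To bound $\sigma$, generate $A_i$ by normalizing the columns of a matrix of independent standard exponentials. The inner product of one unnormalized column with any unit vector has density at most $\sqrt K$. So with probability $1-O(\eta)$, each such column is at distance at least $\eta K^{-3/2}$ from the span of the others. With the same probability, all column sums are at most $K^2/\eta$. Then $\sigma_{\min}(A_i)\ge\eta^2K^{-4}$, and Theorem 4 applies with $M=\mathrm{poly}(K,1/\varepsilon,1/\eta)$.

## E Proof of Theorem 5

The following lemma is a constructive form of the rigidity of the Gauss equation [2, 7].

**Lemma 3.** *Let $G$ be a linear map from a real vector space to $\mathbb R^{K\times L}$. Suppose that $[G(x_1),G(x_2),G(x_3)]$ has full column rank for some $x_1,x_2,x_3$. Then*
$$\Lambda(x,y)=G(x)G(y)^\top-G(y)G(x)^\top$$
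*determines $G$ by linear algebra, up to right multiplication by one orthogonal matrix.*

*Proof.* Gaussian vectors $x_1,x_2,x_3$ satisfy the rank condition almost surely. Put $G_i=G(x_i)$. For $i\ne j$, the range of $\Lambda(x_i,x_j)$ is the direct sum of the ranges of $G_i$ and $G_j$. Intersecting these spaces gives $L$ and the range of each $G_i$.

Choose bases $N_i$ of these ranges and matrices $N_i^*$ with $N_i^*N_i=I$ and $N_i^*N_j=0$ for $i\ne j$. Write $G_i=N_i\Gamma_i$, with $\Gamma_i$ invertible. For $i\ne j$, we can compute
$$\Gamma_i\Gamma_j^\top=N_i^*\Lambda(x_i,x_j)N_j^{*\top},$$
and hence also
$$\Gamma_1\Gamma_1^\top=(\Gamma_1\Gamma_2^\top)(\Gamma_3\Gamma_2^\top)^{-1}(\Gamma_3\Gamma_1^\top).$$
This gives $G_1$ and $G_2$ up to a common orthogonal factor.

For any $x$, the matrix $X=G(x)$ solves the linear equations
$$XG_j^\top-G_jX^\top=\Lambda(x,x_j),\qquad j=1,2.$$
A solution of the homogeneous equations has its range inside the ranges of both $G_1$ and $G_2$, so it is zero. Thus $G(x)$ is determined. $\blacksquare$

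**Step 1: remove the bias.** The vector $v=B\mathbf 1/\sqrt K=Qs/\sqrt K$ is a known unit vector, and $v^\top q_k=\sqrt{d_k}>0$. Put $P=I-vv^\top$. The bias contributes a multiple of $v$ to $QU^\top x$. So (2) and (4) give
$$PC(x,y)P=G(x)G(y)^\top+\sum_ks_k^2\,(x^\top\Sigma_ky)\,Pq_kq_k^\top P, \tag{9}$$
where $G(x)=PQS\,[F_1^\top x,\dots,F_L^\top x]$.

**Step 2: remove the traits.** The sum in (9) is a symmetric matrix. Subtracting the transpose of (9) therefore gives $\Lambda(x,y)$. The kernel of $PQS$ is spanned by $\mathbf 1$, so condition 2 is the rank condition of Lemma 3. We recover $G(x)G(y)^\top$ and subtract it from (9).

By condition 1, the remaining matrices span $P\mathcal DP$, where $\mathcal D=\mathrm{span}\{q_kq_k^\top\}$.

**Step 3: undo the projection.** The map $\widetilde X\mapsto X=P\widetilde XP$ is injective on $\mathcal D$. Indeed, $P\widetilde XP=0$ implies $\widetilde X=vw^\top+wv^\top$ for some $w$. In the basis $(q_k)$, this matrix is diagonal, so $w_k/v_k=-w_{k'}/v_{k'}$ for all $k\ne k'$. Since $K\ge3$, it follows that $w=0$.

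We may therefore define the linear maps $\gamma(X)=P\widetilde Xv$ and $\tau(X)=v^\top\widetilde Xv$ on $P\mathcal DP$. Elements of $\mathcal D$ commute. Taking blocks of $\widetilde X\widetilde Y=\widetilde Y\widetilde X$ gives
$$YX-XY=\gamma(X)\gamma(Y)^\top-\gamma(Y)\gamma(X)^\top, \tag{10}$$
$$\tau(Y)\gamma(X)-\tau(X)\gamma(Y)=Y\gamma(X)-X\gamma(Y). \tag{11}$$

Since every $v^\top q_k$ is nonzero, $\gamma$ maps onto $v^\perp$, which has dimension $K-1\ge3$. Lemma 3 with $L=1$, applied to (10), determines $\gamma$ up to one global sign. For generic $X$ and $Y$, equation (11) then determines $\tau(X)$, independently of that sign. We thus obtain either
$$\widetilde X=X+\gamma(X)v^\top+v\gamma(X)^\top+\tau(X)vv^\top$$
or $O\widetilde XO$, where $O=2vv^\top-I$.

**Step 4: choose the sign.** A generic $\widetilde X$ has distinct eigenvalues. Orient the eigenvectors to have positive inner product with $v$. The two signs then yield $Q$ and $OQ$, up to column order, and both yield the same $d$. The two candidates for the mean confusion matrix are
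$$BQS^{-1}=\bar A,\qquad BOQS^{-1}=2\bar Ad\,\mathbf 1^\top-\bar A .$$
The second has trace $2-\mathrm{tr}\,\bar A<0$, so it has a negative entry. The candidate with the larger minimum entry is therefore $\bar A$.

**Step 5: sampling error.** For fixed $K$, the empirical moments are averages of bounded terms over edges or wedges. Each term is independent of all but a fraction $O(1/M)$ of the terms. Their errors are thus $O_P(M^{-1/2})$.

Given $L$, the dimension of every subspace used above is known. Compute ranges and intersections by singular subspaces, and solve linear systems by least squares. For almost every draw of the algorithm's random vectors, all spectral gaps involved are positive and all systems have full column rank. Each step then changes by at most a constant times any sufficiently small input error. The output error is $O_P(M^{-1/2})$. $\blacksquare$

**The spamming model.** In (5), assume $\mathbb Et>0$. Let column $k$ of $A^\circ$ be $\mathrm{Dirichlet}(\alpha\mathbf 1+\alpha'e_k)$ with $\alpha,\alpha'>0$. Its mean has the form $c\mathbf 1+re_k$, with $c>0$ and $0<r<1$.

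Then (4) holds with $E=t(A^\circ-\mathbb EA^\circ)$ and at most one trait. The effect of that trait is a nonzero multiple of the invertible matrix $\mathbb EA^\circ$, which gives condition 2 for $K\ge4$.

For $x\perp\mathbf 1$, the form $x^\top\Sigma_kx$ is a fixed positive multiple of $c\|x\|^2+r(1-r)x_k^2$. Testing on the vectors $e_k-e_{k'}$ shows that these $K$ forms are linearly independent. This gives condition 1.

Finally, $\bar A$ is column-stochastic and acts on $\mathbf 1^\perp$ as multiplication by $r\,\mathbb Et$, so it is invertible. Theorem 5 therefore applies whenever $\mathrm{tr}\,\bar A>2$.

## F Proof of Proposition 1

For each $n$, the matrices $Q$ allowed by Lemma 2 form a nonempty compact set. These sets are nested, so one $Q$ works for every $n$. Bounded laws are determined by their moments, so $U'$ has the law of $UQ^\top$.

Choose $x$ such that $a\mapsto x^\top a$ is nonconstant on each of the finitely many factors in both supports. The support $\Omega$ of $U^\top x$ is then a finite union of full-dimensional boxes with sides parallel to the axes. So is the support $Q\Omega$ of $U'^\top x$.

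Choose $c$ such that neither $c$ nor $Qc$ has a zero coordinate, and let $p$ maximize $c^\top p$ over $\Omega$. Every box that contains $p$ has $p$ as its maximizing corner. Near $p$, the set $\Omega$ therefore coincides with the translated orthant
$$p+\{y:\ c_iy_i\le0\text{ for all }i\}.$$
The same argument applies to $Q\Omega$ at $Qp$. Thus $Q$ maps an orthant onto an orthant, and so it is a signed permutation. Since $s'=Qs$ and both vectors are positive, $Q$ is a permutation. $\blacksquare$
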